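# Adaptation and Retention at the MMSE Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated correction can fit a fine-tuning (FT) task while leaving predictions on pre-training (PT) inputs almost unchanged. Recent work proved this for gradient flow on the FT population alone, with the correction known and fixed. When the population means are $\rho$ standard deviations apart, its best bound on the total loss decays like $e^{-19\rho^2/7200}$. For isotropic populations, the minimum mean-square error (MMSE) decays like $e^{-\rho^2/8}$. We close this gap. The same flow reaches $e^{-\rho^2/8}$ up to a polynomial factor, and forgetting stays at that level throughout training. This holds in every dimension, for any Gaussian FT population and any centered sub-Gaussian PT population. No method has a better worst-case exponent, even with access to PT data. We then train the correction from zero together with the gate. Under explicit conditions on the covariance, the target and the learning rates, joint training recovers the correction and attains the same exponent, although the global minimizer of its objective does nothing to prevent forgetting.

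## 1 Introduction

Fine-tuning (FT) often damages capabilities acquired in pre-training (PT), and the PT data that could reveal the damage are rarely available. One remedy is to multiply the update by a gate that starts closed and opens where the new task requires it. The DISeL method of Zindari et al. (2026) does this with sigmoid gates trained on the FT loss.

Anonymous (2026) analyzed this mechanism for one linear map and one gate. Their main result, Theorem 3, shows that regularized population gradient flow (GF) achieves adaptation and retention for well-separated Gaussian populations. Two questions remain. The exponent in their guarantee is about 47 times smaller than that of the minimum mean-square error (MMSE) predictor, which knows both populations. Is such a gap the price of training without PT data? They also freeze the correction at its desired value. Does retention survive when the correction must be learned?

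We first determine the best possible exponent (Proposition 1) and show that their flow attains it (Theorem 1 and Corollary 1). The constant 360 in their separation condition becomes $8+o(1)$, and the PT population need not be Gaussian. The main step is an invariant that balances the rotation of the gate away from the FT mean against the variance that this rotation removes.

We next train the gate and the correction simultaneously. The correction could now fit the task by growing behind a closed gate, and this is in fact the global minimizer. We give conditions under which GF avoids that solution for all time, learns the correction, and keeps the optimal exponent (Theorem 2).

## 2 Background and Preliminaries

We use the two-population model of Zindari et al. (2026). The desired change to the pre-trained output is $Mx$ for $x\sim p_{\rm ft}$ and zero for $x\sim p_{\rm pt}$, where $M\in\mathbb R^{d_y\times d_x}$. A correction $f$ has losses

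$$\mathcal L_{\rm ft}(f)=\tfrac12\mathbb E_{p_{\rm ft}}\|f(x)-Mx\|^2,\qquad \mathcal L_{\rm pt}(f)=\tfrac12\mathbb E_{p_{\rm pt}}\|f(x)\|^2 .$$

Put $q(x)=\|Mx\|^2$. When the populations have densities, pointwise minimization gives their formula

$$\mathcal L_{\rm MMSE}=\min_f\{\mathcal L_{\rm ft}(f)+\mathcal L_{\rm pt}(f)\}=\frac12\int\frac{p_{\rm ft}\,p_{\rm pt}}{p_{\rm ft}+p_{\rm pt}}\,q\,dx. \tag{1}$$

We assume throughout that

$$p_{\rm ft}=\mathcal N(\mu,\Sigma),\qquad \mathbb E_{p_{\rm pt}}e^{a^\top x}\le e^{R\|a\|^2/2}\quad\text{for all }a,$$

with $\Sigma\succeq0$ and $R>0$. The second condition includes $\mathcal N(0,\Sigma_{\rm pt})$ with $\Sigma_{\rm pt}\preceq RI$. We rescale the inputs so that $\max\{\|\Sigma\|_{\rm op},R\}=1$. Write $\rho=\|\mu\|>0$, $u=\mu/\rho$ and $q_0=\mathbb E\,q(x)$, and assume $q_0>0$. Unmarked expectations are over $p_{\rm ft}$.

The gated correction is $f(x)=\sigma(w^\top x-B)\Delta x$, where $\sigma(s)=1/(1+e^{-s})$ and $B>0$ is fixed. The training objective uses only the FT population:

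$$\mathcal L_\lambda(w,\Delta)=2\mathcal L_{\rm ft}(w,\Delta)+\tfrac\lambda2\|w\|^2. \tag{2}$$

We omit the argument $\Delta$ when $\Delta=M$.

In these units, Theorem 3 of Anonymous (2026) assumes $\Delta=M$, Gaussian $p_{\rm pt}$, $B\ge10$, $\rho^2\ge360B$ and $\|w(0)\|\le1/(20\rho)$. For $\lambda$ in an explicit interval, it bounds the eventual FT loss with exponent $19B/20$ and the PT loss at all times with exponent $39B/20$. Its exponent for the total loss is therefore at most $19\rho^2/7200$.

Our results use the quantities

$$\theta=\frac{8B}{\rho^2},\qquad r=\frac{2B}{\rho}=\frac{\theta\rho}4,\qquad A=2B-2r^2=(2-\theta)B=\frac{\rho^2}{8}\big(1-(1-\theta)^2\big). \tag{3}$$

For a sufficiently large absolute constant $C_0$, we impose the separation condition

$$B\ge2,\qquad \theta<1,\qquad (1-\theta)^2B\ge3C_0\log B, \tag{4}$$

and the training conditions

$$\lambda=\rho^2q_0e^{-\Lambda},\qquad B+C_0\log B\le\Lambda\le A-C_0\log B,\qquad \|w(0)\|\le1/\rho. \tag{5}$$

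As $B$ grows, (4) requires only $\rho^2\ge(8+o(1))B$. It also makes the interval for $\Lambda$ nonempty, since $A-B=(1-\theta)B$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute outside Appendix C.

## 3 Fundamental Limits on the Exponent

We begin with what cannot be achieved. The first bound below applies to every method. The second applies to every gate with a given bias.

**Proposition 1 (Lower bounds).** *Let $p_{\rm ft}=\mathcal N(\mu,I)$, $p_{\rm pt}=\mathcal N(0,I)$ and $\rho\ge1$.*

*(a) For every $M$, we have $\mathcal L_{\rm MMSE}\ge c\,q_0\,\rho^{-1}e^{-\rho^2/8}$.*

*(b) If $d_x=d_y=1$, $M=1$ and (4) holds, then $\mathcal L_{\rm ft}(w)+\mathcal L_{\rm pt}(w)\ge ce^{-A}$ for every $w$.*

Appendix A gives the proof. The exponent $\rho^2/8$ is the classical testing exponent for these two Gaussians (Chernoff, 1952). The question is whether training can reach it while seeing only one of them.

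## 4 Optimal Retention with a Fixed Correction

We first consider exactly the flow studied by Anonymous (2026).

**Theorem 1 (Sharp adaptation and retention under GF).** *Assume (4) and (5). Let $\dot w=-\nabla\mathcal L_\lambda(w)$ and $T=B^2e^B/(\rho^2q_0)$. Then*

$$\begin{aligned}\mathcal L_{\rm pt}(w(t))&\le 9RB\,\|M\|_{\rm F}^2\,e^{-A}&&\text{for all }t\ge0,\\ \mathcal L_{\rm ft}(w(t))&\le q_0\Big(\frac Tt\,e^{-B}+2B^2e^{-\Lambda}\Big)&&\text{for all }t\ge T.\end{aligned}$$

*In particular, $\mathcal L_{\rm ft}(w(t))\le3B^2q_0e^{-\Lambda}$ for $t\ge1/\lambda$. There is a stationary point $w_\infty$ with $\|w(t)-w_\infty\|\le(7B/\rho)e^{-\lambda t/2}$ for all $t\ge0$.*

Appendix B gives the proof. At the largest allowed $\Lambda$, both losses have exponent $A$ up to logarithmic terms. This matches Proposition 1(b) for each admissible bias. Optimizing the bias matches Proposition 1(a).

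**Corollary 1 (The MMSE exponent without PT data).** *Let $\rho$ exceed an absolute constant. Choose $B$ so that $1-\theta=\sqrt{96C_0\log\rho}/\rho$, take $\Lambda=A-C_0\log B$, and let $\|w(0)\|\le1/\rho$. Then*

$$\sup_{t\ge1/\lambda}\mathcal L_{\rm ft}(w(t))+\sup_{t\ge0}\mathcal L_{\rm pt}(w(t))\le\rho^{C}\big(q_0+\|M\|_{\rm F}^2\big)e^{-\rho^2/8}.$$

*For the populations in Proposition 1, the left side is at most $\rho^C\mathcal L_{\rm MMSE}$.*

These choices use only FT statistics and $R$. In the isotropic model, the absence of PT data therefore costs at most a polynomial factor in an exponentially small loss.

For all sufficiently large $B$, the hypotheses of the earlier theorem imply (4) and (5). Indeed, they give $\theta\le1/45$, and their regularization interval corresponds to

$$B+\sqrt{3B/10}+\log(8B)+\tfrac1{20}<\Lambda<\tfrac{39}{20}B+\log\tfrac{4B}{B+10}.$$

In that range, Theorem 1 has smaller loss bounds, a smaller bound on the waiting time, and the same convergence rate. We do not compute $C_0$, so the explicit earlier bounds are not superseded for small $B$.

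The difficulty is to keep $\|w(t)\|\le r$, because enlarging this radius by a constant factor loses the exponent. An anisotropic covariance turns $w$ away from $\mu$ and lowers the mean FT score at a given norm. We show that the accompanying fall in score variance compensates for this at all times, up to an additive constant.

## 5 Learning the Correction with the Gate

We now train both parameters by

$$\dot w=-\nabla_w\mathcal L_\lambda(w,\Delta),\qquad \dot\Delta=-\eta\nabla_\Delta\mathcal L_\lambda(w,\Delta),\qquad\Delta(0)=0. \tag{6}$$

The matrix $M$ enters the flow only through the FT targets. A zero initial correction and a larger learning rate for the gate both follow the practice of Zindari et al. (2026).

Minimizing (2) is now harmful. The objective vanishes at $w=0$, $\Delta=M/\sigma(-B)$, which applies the full correction $Mx$ to every PT input. A retention guarantee must therefore use the trajectory.

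Let $\Gamma$ be the difference between the largest and smallest eigenvalues of $\Sigma$.

**Theorem 2 (Adaptation and retention under joint GF).** *For every $\kappa\in(0,1)$ there is $\eta_0>0$, and for every $\bar\eta\in(0,\eta_0]$ there is $\rho_0=\rho_0(\kappa,\bar\eta)$, with the following property. Assume (4), (5), $\rho\ge\rho_0$, and*

$$\Sigma\succeq\kappa I,\qquad\theta\ge\kappa,\qquad\|Mu\|\ge\kappa\|M\|_{\rm F},\qquad\theta\,\Gamma\,\|M\|_{\rm op}\le2\|Mu\|. \tag{7}$$

*Then the flow (6) with $\eta=\bar\eta\|Mu\|^2$ satisfies*

$$\begin{aligned}\sup_{t\ge0}\mathcal L_{\rm pt}(w(t),\Delta(t))&\le144RB\,\|M\|_{\rm F}^2\,e^{-A},\\ \sup_{t\ge1/\lambda}\mathcal L_{\rm ft}(w(t),\Delta(t))&\le2B^2q_0\,e^{-\Lambda},\\ \sup_{t\ge1/\lambda}\|\Delta(t)-M\|_{\rm F}^2&\le\|M\|_{\rm F}^2\,e^{-\Lambda}.\end{aligned}$$

Appendix C gives the proof. It shows that the gate approaches its threshold while $\Delta$ is still small. The correction then grows without reversing the gate, and finally stays exponentially close to $M$.

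Fix any $u$, any $\Sigma\succ0$ and any $M$ with $Mu\ne0$. Conditions (7) hold for suitable constants $\theta$ and $\kappa$, so both losses can be made exponentially small in $\rho^2$. If $\Gamma\|M\|_{\rm op}\le2\|Mu\|$, then $\theta$ may approach one and Corollary 1 extends to joint training for large $\rho$. This includes every isotropic $\Sigma$, and hence the populations of the lower bound.

We do not claim that (7) is necessary. Both theorems concern population GF with Gaussian FT inputs. They do not address finite samples or low-rank factorizations of $\Delta$.

## 6 Related Work

The closest work is Anonymous (2026). From its proof we take the view of the FT gradient as a weighted mean of inputs, the use of Gaussian tilting, and the bound on negative curvature by an exponential moment. The new ingredients are a description of the gradient direction with constant error, the invariant in Lemma 3, and the analysis of joint training. Zindari et al. (2026) introduced the model and derived its MMSE predictor. Separating one class from the origin by a small-norm linear score goes back to one-class support vector machines (Schölkopf et al., 2001).

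Ben-Kish et al. (2026) also use gates for retention. They fit a density-based gate separately from the adapter, using a small generic reference sample. Evron et al. (2022) and Marchetta et al. (2026) analyze forgetting in linear regression and low-rank adaptation, respectively, without an input-dependent gate.

Gates and experts have been analyzed together in mixtures of experts. Makkuva et al. (2020) use separate losses for the two, and Candocia et al. (2026) prove convergence of gradient EM for Gaussian-gated linear experts. Their training distributions contain the components to be distinguished. Here, one component is never observed.

# Appendix

## A Proofs for Section 3

**Proof of Proposition 1.** (a) The function $\sqrt{p_{\rm ft}p_{\rm pt}}$ is $e^{-\rho^2/8}$ times the density of $\mathcal N(\mu/2,I)$. At $x=\mu/2+g$, the log-likelihood ratio is $\rho u^\top g$. Thus (1) gives, for standard Gaussian $g$,

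$$\mathcal L_{\rm MMSE}=\frac{e^{-\rho^2/8}}4\,\mathbb E_g\frac{\|M(\mu/2+g)\|^2}{\cosh(\rho u^\top g/2)}.$$

The event $u^\top g\in[0,1/\rho]$ has probability at least $c/\rho$. On it, the denominator is bounded, and the conditional mean of the numerator is at least $\frac{\rho^2}4\|Mu\|^2+\|M(I-uu^\top)\|_{\rm F}^2\ge q_0/8$.

(b) We may take $\mu=\rho$. By (4), $2r+1\le\rho/2=B/r$. If $w\ge r$, then $\sigma(wx-B)\ge\frac12e^{rx-B}$ on $[2r,2r+1]$. Completing the square gives

$$\mathcal L_{\rm pt}(w)\ge\tfrac18e^{-A}\,\mathbb E_g[(2r+g)^2\mathbf 1_{g\in[0,1]}]\ge ce^{-A}.$$

If $w\le r$, then $1-\sigma(wx-B)\ge\frac12e^{B-rx}$ for $x\ge\rho-2r$. In the same way,

$$\mathcal L_{\rm ft}(w)\ge\tfrac18e^{-A}\,\mathbb E_g[(\rho-2r+g)^2\mathbf 1_{g\ge0}]\ge ce^{-A}.\qquad\square$$

## B Proofs for Section 4

**Gaussian preliminaries.** Until the proof of Theorem 1 is complete, $c$ and $C$ do not depend on $C_0\ge8$, which is chosen last. Condition (4) forces $B\ge2C_0$, so $B$ and $\rho>\sqrt{8B}$ exceed any constant we need. The objectives are smooth and nonnegative, so their gradient flows have finite length on finite time intervals and exist for all time.

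For $\|w\|\le r$, define

$$s=w^\top x-B,\qquad\bar s=w^\top\mu-B,\qquad v=w^\top\Sigma w\le r^2=\theta B/2,\qquad\phi(w)=2\bar s-2v.$$

With $h=\sigma(1-\sigma)^2$, set

$$H=\mathbb E[h(s)q(x)],\qquad G=\mathbb E[e^{-2s}q(x)],\qquad F_M=2\mathbb E[h(s)q(x)x].$$

The flow of Theorem 1 is $\dot w=F_M-\lambda w$.

Write $x=\mu+\Sigma^{1/2}g$ with $g$ standard Gaussian. Choose a unit vector $\mathbf e_1$ with $\Sigma^{1/2}w=\sqrt v\,\mathbf e_1$, and split $g=g_1\mathbf e_1+g_\perp$. Then $s=\bar s+\sqrt v\,g_1$. Completing the square gives

$$\mathbb E[e^{\tau s}f(x)]=e^{\tau\bar s+\tau^2v/2}\,\mathbb E f(x+\tau\Sigma w). \tag{8}$$

The shift on the right changes $s$ to $s+\tau v$. Let

$$q_\tau=\mathbb E\,q(x+\tau\Sigma w)=\operatorname{Tr}(M\Sigma M^\top)+\|M\mu+\tau M\Sigma w\|^2.$$

Since $\|M\Sigma w\|^2\le v\operatorname{Tr}(M\Sigma M^\top)$,

$$\frac{q_0}{2(1+\tau^2v)}\le q_\tau\le2(1+\tau^2v)\,q_0. \tag{9}$$

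The factor $2(1+\tau^2v)$ is at most $5B$ when $|\tau|\le2$. Finally, by equivalence of norms in finite dimension, every nonnegative polynomial $Q$ of degree at most two satisfies

$$\mathbb E[Q(g_1)\mathbf 1_{g_1\in J}]\ge c\,\mathbb E\,Q(g_1)\qquad\text{for }J=[0,1]\text{ and }J=[-1,0]. \tag{10}$$

**Lemma 1 (Direction of the force).** *We have $F_M=2H(\mu+\beta\Sigma w+\xi)$ for some $\beta\in[-2,1]$ and $\|\xi\|\le2$.*

*Proof.* For any vector $y$ and matrix $U$,

$$\big\|\mathbb E[\|y+Ug\|^2g]\big\|=2\|U^\top y\|\le\|y\|^2+\|U\|_{\rm F}^2=\mathbb E\|y+Ug\|^2.$$

So reweighting a standard Gaussian by the squared norm of an affine map moves its mean by at most one. Applied conditionally on $g_1$, this shows that the mean of $g_\perp$ under the weight $h(s)q$ has norm at most one. It also shows that the mean of $g_1$ under the weight $e^{\tau s}q$ is within one of $\tau\sqrt v$.

Now $h(s)e^{2s}=\sigma(s)^3$ increases in $s$, and $h(s)e^{-s}=(1+e^s)^{-3}$ decreases. Reweighting by a nondecreasing function of $g_1$ cannot lower its mean. Hence the mean of $g_1$ under $h(s)q$ lies in $[-2\sqrt v-1,\sqrt v+1]$. The weighted mean of $g$ is therefore within $\sqrt2$ of $\beta\sqrt v\,\mathbf e_1$ for some $\beta\in[-2,1]$. Multiply by $\Sigma^{1/2}$ and add $\mu$. $\square$

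**Lemma 2 (Size of the force).** *For $\|w\|\le r$, the following hold.*

*(a) $H\le2\mathcal L_{\rm ft}(w)\le G$, and $q_0e^{-\phi}/(5B)\le G\le5Bq_0e^{-\phi}$.*

*(b) If $\bar s\ge2v$, then $H\ge cG$.*

*(c) If $-v<\bar s\le2v$, then $H\ge(cq_0/B)\exp(-\bar s^2/(2v)-3\sqrt v)$.*

*(d) If $-B-1\le\bar s\le2v$, then $H\ge cq_0e^{-B}$.*

*(e) If $\bar s\ge-B-1$ and $H\le q_0e^{-B}/\sqrt B$, then $G\le CH$.*

*Proof.* Part (a) follows from $h\le(1-\sigma)^2\le e^{-2s}$, the identity $G=q_{-2}e^{-\phi}$, and (9).

For the lower bounds, note that $h(s)\ge\frac18\min\{e^s,e^{-2s}\}$. Equations (8) and (10) give

$$H\ge c\,q_\tau\,e^{\tau\bar s+\tau^2v/2}\inf_{y\in\bar s+\tau v+\sqrt vJ}\min\{e^{(1-\tau)y},e^{-(2+\tau)y}\}.$$

For (b), take $\tau=-2$ and $J=[0,1]$, so that the infimum is one. For (c), take $\tau=-\bar s/v\in[-2,1]$, so that the infimum is at least $e^{-3\sqrt v}$, and use (9).

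For (d) with $\bar s\le-v$, take $\tau=1$ and $J=[-1,0]$. This gives $H\ge cq_0e^{\bar s+v/2}/(1+v)\ge cq_0e^{-B}$. Otherwise apply (c). In that case $\bar s^2/(2v)\le2v\le\theta B$, and (4) gives $(1-\theta)B\ge3\sqrt B+\log B$.

Under the hypotheses of (e), part (d) forces $\bar s>2v$, so (b) applies. $\square$

The next lemma serves both theorems. Let $2\le K\le\rho/4$. Call a $C^1$ path on $[0,t_*]$ *$K$-admissible* if $\|w(0)\|\le1/\rho$, $\|w(t)\|\le r$, and at each time $t>0$,

$$F:=\dot w+\lambda w=a(\mu+\beta\Sigma w+\xi)\quad\text{with }a>0,\ \beta\in[-2,1],\ \|\xi\|\le K. \tag{11}$$

The quantities $a,\beta,\xi$ may depend on time.

**Lemma 3 (Trajectory invariant).** *Every $K$-admissible path has the following properties.*

*(a) $\bar s\ge-B-1$, and $u^\top\dot w\ge a\rho/4-\lambda r$ for $t>0$.*

*(b) Whenever $\|w\|=r$, we have $\phi(w)\ge A-32K^2-6$.*

*(c) If $B^{C_0}>10e^{32K^2+6}$, then $\|w\|<r$ at every time when $a=2H$.*

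*(d) If $a=2H$ on an interval of length $\ell>0$, then somewhere on it $H\le 8B/(\rho^2\ell)+4Bq_0e^{-\Lambda}$.*

*Proof.* (a) Since $r\le\rho/4$, we have $u^\top F\ge a\rho/4$ and $\|F\|\le2a\rho$. Define

$$z(t)=w(t)-e^{-\lambda t}w(0)=\int_0^te^{-\lambda(t-t')}F(t')\,dt'. \tag{12}$$

Then $u^\top z>0$ for $t>0$, and (a) follows.

(b) Put $n=z/\|z\|$, so that $\big\|w-\|w\|n\big\|\le2/\rho$. Let $k=r/\rho\le1/4$, and define

$$y=1-u^\top n\in[0,1),\qquad\delta=n^\top(I-\Sigma)n\in[0,1].$$

Here $y$ measures rotation and $\delta$ measures the reduction in variance. We claim that

$$y-k\delta\le64K^2/\rho^2\qquad\text{for all }t>0. \tag{13}$$

For small $t>0$, we have $\|w\|\le2/\rho$ and hence $\|F/a-\mu\|\le2K$. By (12), $z$ lies in the convex cone generated by the ball of radius $2K$ around $\mu$. Thus $y\le4K^2/\rho^2$ initially.

Set $\Pi=I-nn^\top$, $p=\Pi u$ and $b=2k\Pi(I-\Sigma)n=-2k\Pi\Sigma n$. From $\dot n=\Pi F/\|z\|$ we obtain

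$$\frac d{dt}(y-k\delta)=-(p+b)^\top\dot n=-\frac{a\rho}{\|z\|}(p+b)^\top(p+\alpha b+\zeta), \tag{14}$$

where $\alpha=-\beta\|w\|/(2r)\in[-\frac12,1]$ and $\|\zeta\|\le(K+4/\rho)/\rho\le2K/\rho$.

Suppose equality holds in (13). Since $\|p\|^2=y(2-y)$ and $y\ge k\delta$,

$$\|p\|\ge8K/\rho,\qquad\|p\|^2\ge k\delta(2-k\delta)\ge2k\delta(1-\delta).$$

The inequality $(I-\Sigma)^2\preceq I-\Sigma$ then gives

$$\|b\|^2\le4k^2\delta(1-\delta)\le2k\|p\|^2\le\|p\|^2/2.$$

Let $\mathbf e$ be the unit vector along $p+b$. Its angle with $p$ is at most $\pi/4$. Therefore

$$\mathbf e^\top(p+b)\ge\Big(1-\frac1{\sqrt2}\Big)\|p\|>\frac{\|p\|}4,\qquad\mathbf e^\top\Big(p-\frac b2\Big)\ge\frac{\|p\|}{2\sqrt2}>\frac{\|p\|}4.$$

By linearity in $\alpha$, we get $\mathbf e^\top(p+\alpha b)>2K/\rho\ge\|\zeta\|$. The derivative (14) is negative, which proves (13).

By (3) and (13),

$$\phi(rn)=A-2\rho r(y-k\delta)\ge A-32K^2.$$

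On the ball of radius $r$, we have $\|\nabla\phi\|=\|2\mu-4\Sigma w\|\le3\rho$. When $\|w\|=r$, the bound $\|w-rn\|\le2/\rho$ now gives (b).

(c) At a time with $\|w\|=r$, the derivative of $\|w\|$ is nonnegative, because the norm was at most $r$ earlier. If $a=2H$, then (b), Lemma 2(a) and (5) give the contradiction

$$\frac d{dt}\|w\|\le4\rho H-\lambda r\le2B\rho q_0e^{-A}\big(10e^{32K^2+6}-B^{C_0}\big)<0.$$

(d) Integrating (a) gives $2r\ge\ell(\frac\rho2\min H-\lambda r)$. Substitute the values of $r$ and $\lambda$. $\square$

**Lemma 4 (Sub-Gaussian retention).** *If $\|w\|\le r$, then $\mathcal L_{\rm pt}(w,\Delta)\le9RB\|\Delta\|_{\rm F}^2e^{-A}$ for every $\Delta$.*

*Proof.* Let $\mathbf e$ be a unit vector and $\gamma=1/(1+2r)$. Apply $y^2\le e^y+e^{-y}$ with $y=\gamma\mathbf e^\top x/\sqrt R$. Since $R\le1$,

$$\mathbb E_{p_{\rm pt}}[e^{2w^\top x}(\mathbf e^\top x)^2]\le2R\gamma^{-2}e^{(2r+\gamma)^2/2}\le2R(1+2r)^2e^{2r^2+1}.$$

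Use $\sigma(s)^2\le e^{2s}$, sum over the rows of $\Delta$, and note that $(1+2r)^2\le(1+\sqrt{2B})^2\le3B$. $\square$

### B.1 Proof of Theorem 1

**Control forgetting.** By Lemma 1, the flow is $2$-admissible with $a=2H$ until it first reaches $\|w\|=r$. Lemma 3(c) shows that this never happens. Lemma 4 gives the PT bound.

**Bound the adaptation error.** Fix $t\ge T$. By Lemma 3(d), at some time $t'\le t$,

$$H\le\frac{8B}{\rho^2t}+4Bq_0e^{-\Lambda}\le\frac{q_0e^{-B}}{\sqrt B}.$$

Lemma 2(e) gives $G\le CH$ at that time. The objective is nonincreasing, and $\lambda r^2/2=2B^2q_0e^{-\Lambda}$. Hence

$$2\mathcal L_{\rm ft}(w(t))\le\mathcal L_\lambda(w(t'))\le CB\Big(\frac1{\rho^2t}+q_0e^{-\Lambda}\Big)+2B^2q_0e^{-\Lambda}.$$

Since $C\le2B$ and $B^2/\rho^2=q_0Te^{-B}$, this is the FT bound. The special case follows from $1/\lambda\ge T$ and $\lambda Te^{-B}=B^2e^{-\Lambda}$.

**Establish convergence.** For $t\ge1/\lambda$, we now have $H\le6B^2q_0e^{-\Lambda}$. Lemma 2(a,e) gives $e^{-\phi}\le CB^3e^{-\Lambda}$. The trajectory therefore stays in

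$$\mathcal K=\{w:\|w\|\le r,\ \phi(w)\ge\Lambda'\},\qquad\Lambda'=\Lambda-4\log B\ge B.$$

This set is compact, and it is convex because $\phi$ is concave.

Put $\gamma=1-\theta$ and $\tau=2+\gamma$. On $\mathcal K$, we have $\bar s\ge\Lambda'/2+v$ and $v\le(1-\gamma)B/2$, so

$$\tau\bar s-\frac{\tau^2v}2\ge\Lambda'+\frac{\gamma B}2-\frac{\gamma(2+\gamma)(1-\gamma)B}4\ge\Lambda'+\frac{\gamma^2B}4\ge\Lambda'+\frac{3C_0}4\log B.$$

Next, $h'=h(1-3\sigma)\le\mathbf 1_{s<0}\le e^{-\tau s}$. Jointly Gaussian $Z$ and scalar $Y$ satisfy $\mathbb E[\|Z\|^2Y^2]\le3\,\mathbb E\|Z\|^2\,\mathbb EY^2$, by coordinatewise Cauchy–Schwarz. Combining these facts with (8) and (9), every unit vector $\mathbf e$ satisfies

$$\mathbf e^\top\nabla^2\mathcal L_\lambda\,\mathbf e=\lambda-2\mathbb E[h'(s)q(x)(\mathbf e^\top x)^2]\ge\lambda-CB\rho^2q_0e^{-\tau\bar s+\tau^2v/2}\ge\lambda\big(1-CB^{5-3C_0/4}\big)\ge\frac\lambda2 .$$

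Since $\int_0^\infty\|\nabla\mathcal L_\lambda\|^2dt<\infty$, the trajectory has a stationary accumulation point $w_\infty\in\mathcal K$. Strong convexity on $\mathcal K$ gives $\frac d{dt}\|w-w_\infty\|^2\le-\lambda\|w-w_\infty\|^2$ for $t\ge1/\lambda$. The distance is always at most $2r$. It is therefore at most $2re^{(1-\lambda t)/2}\le(7B/\rho)e^{-\lambda t/2}$ for every $t\ge0$. $\square$

### B.2 Proof of Corollary 1

For large $\rho$, we have $\theta\ge1/2$. Hence $(1-\theta)^2B=12\theta C_0\log\rho\ge3C_0\log B$, and (4) holds. Also $A=\rho^2/8-12C_0\log\rho$ and $\Lambda\ge\rho^2/8-14C_0\log\rho$. Theorem 1 gives the first claim. When $\Sigma=I$, we have $\|M\|_{\rm F}^2\le q_0$, and Proposition 1(a) gives the second. $\square$

## C Proofs for Section 5

**Conventions.** Divide $M$ and $\Delta$ by $\|Mu\|$, divide $\lambda$ by $\|Mu\|^2$, and multiply time by $\|Mu\|^2$. This reduces the problem to $\|Mu\|=1$ and $\eta=\bar\eta$. Write $L=\|M\|_{\rm F}\in[1,1/\kappa]$.

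In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$. We first choose $\varepsilon>0$ small in terms of $\kappa$, then $\eta_0$ small in terms of $\kappa,\varepsilon$, and finally $\rho_0$ large in terms of $\kappa,\varepsilon,\eta$. The notation $o(1)$ refers to $\rho\to\infty$. Both $B$ and $q_0$ lie between $c\rho^2$ and $C\rho^2$, and $\lambda\le C\rho^4B^{-C_0}e^{-B}$.

Set $m_0=\mathbb E\,\sigma(s)$, $m_1=\mathbb E\,\sigma'(s)$ and $S_f=\mathbb E[f(s)xx^\top]$. Let $\mathbb E_f$ denote expectation under the law of $x$ reweighted by $f(s)$.

**Lemma 5 (Weighted moments).** *Let $\|w\|\le r$ and $f\in\{\sigma,\sigma'\}$. Under $\mathbb E_f$, the covariance of $x$ is at most $I$, and its mean is*

$$\mu_f=\mu+\beta_f\Sigma w,\qquad\beta_f=\mathbb Ef'(s)/\mathbb Ef(s)\in[-1,1].$$

*Moreover, $\|S_f\|_{\rm op}\le2\rho^2\,\mathbb Ef(s)$, and $\mathbb E_f\|Ux\|^4\le C\rho^4\|U\|_{\rm F}^4$ for every matrix $U$.*

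*Proof.* The mean follows from Gaussian integration by parts and $|f'|\le f$. Reweighting leaves $g_\perp$ unchanged and independent of $g_1$. Since $f$ is log-concave, $g_1$ has a density $e^{-V}$ with $V''\ge1$. Such a density has variance at most one (Brascamp & Lieb, 1976). This proves the covariance bound, and $\|\mu_f\|\le5\rho/4$ gives the bound on $S_f$.

As $|(\log f)'|\le1$, the weighted law of $g_1$ lies stochastically between $\mathcal N(-\sqrt v,1)$ and $\mathcal N(\sqrt v,1)$. Every unit projection of $x$ therefore has $L^4$ norm at most $C\rho$. Apply Minkowski's inequality to the sum over the rows of $U$. $\square$

**Lemma 6 (Three ranges of the score).** *Let $\|w\|\le r$.*

*(a) If $\bar s\le-\varepsilon\rho^2$, then $m_1\ge c\varepsilon m_0$.*

*(b) If $|\bar s|\le3\varepsilon\rho^2$, then $|\bar s|\le v/2$, $|\beta_\sigma|+|\beta_{\sigma'}|\le C\varepsilon$ and $m_1\ge e^{-B/4}$.*

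*(c) If $\bar s\ge\varepsilon\rho^2$, then $S_{\sigma^2}\succeq cI$, $m_1^2\le e^{-c\varepsilon^2\rho^2}H$ and $m_1\le e^{-c\varepsilon^2\rho^2}$.*

*Proof.* (a) On $s\le0$ we have $\sigma\le2\sigma'$, which settles the case $v=0$. Otherwise let $\pi$ be the density of $s$. Since $-\bar s/v\ge\varepsilon$, we have $\pi(y+1)\le e^{-\varepsilon}\pi(y)$ for $y\ge0$. Thus $\mathbb P(s>0)\le C\varepsilon^{-1}\mathbb P(0<s\le1)\le Cm_1/\varepsilon$, and $m_0\le2m_1+Cm_1/\varepsilon$.

In (b) and (c), $\rho\|w\|\ge\bar s+B\ge B/2$. Hence $v\ge\kappa\|w\|^2\ge c\rho^2$.

(b) Put $b=\bar s/v$, so $|b|\le C\varepsilon\le1/2$ and $\pi(y)=\pi(0)e^{by-y^2/(2v)}$. Since $\sigma'(y)\le e^{-|y|}$, we get $c\pi(0)\le m_1\le C\pi(0)$. Integrating over $[0,1/\varepsilon]$ gives $m_0\ge c\pi(0)/\varepsilon$. Since $\sigma''$ is odd,

$$|\mathbb E\,\sigma''(s)|\le\pi(0)\int e^{-|y|}\,|\sinh(by)|\,dy\le C\varepsilon\,\pi(0).$$

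These estimates bound $\beta_\sigma$ and $\beta_{\sigma'}$. The last claim follows from $\pi(0)\ge e^{-C\varepsilon^2\rho^2}$.

(c) We have $\sigma(s)\ge1/2$ when $g_1\ge0$. By (10), $S_{\sigma^2}\succeq c\,\mathbb E[xx^\top]\succeq cI$. Let $\tau=\min\{\bar s/v,2\}\ge\varepsilon$. The inequality $\sigma'(s)\le e^{-\tau s/2}$ and Lemma 2(a–c) give

$$m_1^2\le e^{-\tau\bar s+\tau^2v/4},\qquad H\ge c\,e^{-\tau\bar s+\tau^2v/2-3\sqrt v}.$$

So $m_1^2/H\le Ce^{-\tau^2v/4+3\sqrt v}\le e^{-c\varepsilon^2\rho^2}$. The last claim follows from $H\le q_0\le C\rho^2$. $\square$

### C.1 Proof of Theorem 2

We show that the gate follows an admissible path in each range of the score, so that Lemma 3 applies. Let $t_*\in(0,\infty]$ be the first time at which $\|w\|=r$ or $\|\Delta\|_{\rm F}=4L$. All estimates below are for times up to $t_*$, and we will prove that $t_*=\infty$.

#### C.1.1 Reduce admissibility to a scalar bound

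Put $N=\Delta-M$ and $\psi=\langle\Delta x,Mx\rangle-\sigma(s)\|\Delta x\|^2$. The flow (6) reads

$$F=\dot w+\lambda w=2m_1\mathbb E_{\sigma'}[\psi x],\qquad\dot\Delta=2\eta(MS_\sigma-\Delta S_{\sigma^2})=2\eta(MS_{\sigma'}-NS_{\sigma^2}). \tag{15}$$

Define $\omega=2\eta\rho^2m_0$ and $\Omega(t)=\int_0^t\omega$. Lemma 5 and $S_{\sigma^2}\preceq S_\sigma$ give $\|\dot\Delta\|_{\rm F}\le C\omega$. Hence

$$\|\Delta\|_{\rm F}\le C\min\{\Omega,1\}. \tag{16}$$

The identity $\sigma''=\sigma'(1-2\sigma)$ gives $\mathbb E_{\sigma'}\sigma(s)=(1-\beta_{\sigma'})/2$. Expanding around $\mu_{\sigma'}$ and using the covariance bound,

$$\bar\psi:=\mathbb E_{\sigma'}\psi=\langle\Delta\mu_{\sigma'},M\mu_{\sigma'}\rangle-\frac{1-\beta_{\sigma'}}2\|\Delta\mu_{\sigma'}\|^2+O(\rho\|\Delta\|_{\rm F}). \tag{17}$$

Cauchy–Schwarz in each direction gives

$$\|\mathbb E_{\sigma'}[\psi(x-\mu_{\sigma'})]\|\le(\mathbb E_{\sigma'}\psi^2)^{1/2}\le C\rho^2\|\Delta\|_{\rm F}.$$

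Together with (16), this shows that for $t>0$,

$$\bar\psi\ge c\rho^2\min\{\Omega,1\}\quad\Longrightarrow\quad F=a(\mu_{\sigma'}+\xi),\quad a=2m_1\bar\psi>0,\quad\|\xi\|\le C. \tag{18}$$

The conclusion is (11) with $K=C$.

#### C.1.2 Track the correction when the gate is open

We claim that, at any time $t\le t_*$ with $\bar s\ge2\varepsilon\rho^2$,

$$\|N\|_{\rm F}\le C\rho^2m_1=o(1),\quad\text{and (11) holds with }a=2H,\ K=3. \tag{19}$$

Let $t_0<t$ be the last time with $\bar s=\varepsilon\rho^2$. On $[t_0,t]$, Lemmas 5 and 6(c) give

$$\|\dot w\|\le C\rho^3m_1+\lambda r\le e^{-c\varepsilon^2\rho^2}.$$

The gate moves a distance of at least $\varepsilon\rho\ge1$, so $t-t_0\ge e^{c\varepsilon^2\rho^2}$. Also $\|\nabla_w\log m_1\|\le C\rho$, since $|\sigma''|\le\sigma'$. Thus $\frac d{dt}\log m_1=o(1)$ on this interval.

By (15) and $S_{\sigma^2}\succeq cI$,

$$\frac d{dt}\|N\|_{\rm F}^2\le C\eta\rho^2m_1\|N\|_{\rm F}-c\eta\|N\|_{\rm F}^2.$$

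It follows that $Y=\|N\|_{\rm F}^2/m_1^2$ satisfies $\dot Y\le C\eta\rho^4-c\eta Y$. At $w=0$ we have $m_1=\sigma'(-B)$, so the gradient bound gives $m_1\ge e^{-C\rho^2}$ on the ball of radius $r$. Hence $Y(t_0)\le e^{C\rho^2}$. Since $t-t_0$ is exponentially large, Grönwall's inequality yields $Y(t)\le C\rho^4$. This is the first part of (19).

For the second, write $\psi-(1-\sigma)q=\langle Nx,Mx-\sigma(\Delta+M)x\rangle$ and recall that $h=\sigma'(1-\sigma)$. Lemmas 5 and 6(c) give

$$\|F-F_M\|\le C\rho^3m_1\|N\|_{\rm F}\le C\rho^5m_1^2\le H.$$

Lemma 1 completes the claim.

#### C.1.3 Approach the threshold with a small correction

Let $t_1$ be the first time with $\Omega=\varepsilon$, or $t_*$ if that comes first. Put $k=\theta/4$ and $P=I-uu^\top$. We first work on the maximal initial part of $[0,t_1]$ on which

$$\|Pw\|\le k\Gamma r+\varepsilon\rho. \tag{20}$$

Since $\|P\Sigma u\|\le\Gamma/2$, we have $\|P\Sigma w\|\le\frac34\Gamma r+\varepsilon\rho$. Therefore $\mu$, $\mu_\sigma$ and $\mu_{\sigma'}$ belong to

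$$\mathcal V=\{\tau\rho(u+\zeta):\ \tfrac34\le\tau\le\tfrac54,\ \zeta\perp u,\ \|\zeta\|\le k\Gamma+2\varepsilon\}.$$

For such $\zeta$, condition (7) gives $\|\zeta\|\le3/5$ and $\|M\zeta\|\le1/2+C\varepsilon\le3/5$. If $\mathbf e$ is a unit vector and $\|y\|,\|y'\|\le3/5$, then

$$\langle\mathbf e+y,\mathbf e+y'\rangle=\tfrac12\big(\|\mathbf e+y+y'\|^2+1-\|y\|^2-\|y'\|^2\big)>\tfrac18.$$

Taking $\mathbf e=u$ and $\mathbf e=Mu$ shows that $\langle\nu,\nu'\rangle$ and $\langle M\nu,M\nu'\rangle$ are at least $\rho^2/16$ for all $\nu,\nu'\in\mathcal V$.

By (15) and (16), $\dot\Delta=\omega(\rho^{-2}M\mu_\sigma\mu_\sigma^\top+O(\varepsilon))$ in Frobenius norm. Integrating, and using $\|\Delta\nu\|^2\le C\varepsilon\rho^2\Omega$, we obtain

$$\langle\Delta\nu,M\nu\rangle-\|\Delta\nu\|^2\ge(2^{-8}-C\varepsilon)\rho^2\Omega\ge c\rho^2\Omega\qquad\text{for all }\nu\in\mathcal V. \tag{21}$$

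By (17), the hypothesis of (18) holds. The path is therefore admissible, with $a\ge c\rho^2m_1\Omega$.

Because $\mu_{\sigma'}\in\mathcal V$, (18) also gives $\|PF\|\le(k\Gamma+3\varepsilon)u^\top F$. Substitution in (12) yields

$$\|Pw\|\le(k\Gamma+3\varepsilon)r+2/\rho<k\Gamma r+\varepsilon\rho.$$

Equality in (20) is never reached, so these conclusions hold on all of $[0,t_1]$.

Lemma 3(a) gives $m_0\ge\frac12\sigma(-B-1)$. Hence $t_1\le Ce^B/(\eta\rho^2)$ and $\lambda t_1=o(1)$. On $[0,t_1]$ we have $\|\Delta\|_{\rm F}\le C\varepsilon$, so $\|N\|_{\rm F}\ge1/2$, and (19) forces $\bar s<2\varepsilon\rho^2$. On the other hand, Lemma 3(b) shows that along a $C$-admissible path,

$$\|w\|=r\quad\Longrightarrow\quad\bar s\ge\phi/2\ge B/2-C>3\varepsilon\rho^2. \tag{22}$$

Thus $t_1<t_*$ and $\Omega(t_1)=\varepsilon$.

Integrating Lemma 3(a) gives $\int_0^{t_1}a\le4(2r+\lambda rt_1)/\rho\le3$. If $\bar s\le-\varepsilon\rho^2$ held throughout $[0,t_1]$, Lemma 6(a) would give

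$$\int_0^{t_1}a\ge\frac{c\varepsilon}\eta\int_0^{t_1}\omega\,\Omega=\frac{c\varepsilon^3}{2\eta}>3$$

for small $\eta_0$. So $\bar s>-\varepsilon\rho^2$ at some time in this interval. By Lemma 3(a), it can then fall by at most $\rho r\lambda t_1=o(\rho^2)$ before $t_1$. We conclude that $|\bar s(t_1)|\le2\varepsilon\rho^2$.

#### C.1.4 Cross the threshold

Let $t_2$ be the first time after $t_1$ with $|\bar s|=3\varepsilon\rho^2$, or $t_*$ if that comes first. On $[t_1,t_2]$, Lemma 6(b) gives $m_1\le C\varepsilon m_0$, and both $\mu_\sigma$ and $\mu_{\sigma'}$ equal $\rho(u+O(\varepsilon))$. Using $S_{\sigma^2}=S_\sigma-S_{\sigma'}$ in (15), we get $\frac d{dt}Nu=\omega(-Nu+O(\varepsilon))$. Hence

$$\Delta u=\gamma\,\Delta(t_1)u+(1-\gamma)\big(Mu+O(\varepsilon)\big),\qquad\gamma=e^{-(\Omega-\varepsilon)}.$$

The function $\chi(y)=\langle y,Mu\rangle-\|y\|^2/2$ is concave. It is at least $1/4$ at $Mu+O(\varepsilon)$. By (21) with $\nu=\mu$, it is at least $c\varepsilon$ at $\Delta(t_1)u$. Therefore

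$$\chi(\Delta u)\ge c\gamma\varepsilon+(1-\gamma)/4\ge c\min\{\Omega,1\}.$$

For the last step, use $\gamma\ge1/e$ and $1-\gamma\ge(\Omega-\varepsilon)/2$ when $\Omega\le1$, and $1-\gamma\ge1/3$ otherwise. Equations (16) and (17) now give

$$\bar\psi=\rho^2\big(\chi(\Delta u)+O(\varepsilon\|\Delta\|_{\rm F})\big)\ge c\rho^2\min\{\Omega,1\}.$$

By (18), the path remains admissible, with $a\ge c\varepsilon\rho^2m_1$.

Since $m_1\ge e^{-B/4}$ and $\lambda r\le C\rho^5e^{-B}$, Lemma 3(a) yields $u^\top\dot w\ge c\varepsilon\rho^3m_1$. So $\bar s$ increases, and

$$\int_{t_1}^{t_2}\rho^2m_1\,dt\le C/\varepsilon.$$

In particular, $t_2-t_1\le Ce^{B/4}/\varepsilon$ and $\lambda t_2=o(1)$. The term $-NS_{\sigma^2}$ in (15) cannot increase $\|N\|_{\rm F}$. Throughout this interval, therefore,

$$\|N\|_{\rm F}\le\|N(t_1)\|_{\rm F}+C\eta\int_{t_1}^{t_2}\rho^2m_1\,dt\le L+C\varepsilon+C\eta/\varepsilon\le2L.$$

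Together with (22), this shows that $t_2<t_*$ and $\bar s(t_2)=3\varepsilon\rho^2$.

#### C.1.5 Keep the gate open and bound both losses

Whenever $\bar s=3\varepsilon\rho^2$, Lemmas 6(b) and 2(d) give $H\ge cq_0e^{-B}$. By (19),

$$u^\top\dot w\ge\rho H/2-2B\rho q_0e^{-\Lambda}>0.$$

Hence $\bar s\ge3\varepsilon\rho^2$ from $t_2$ up to $t_*$. On this interval, (19) gives $\|\Delta\|_{\rm F}\le L+o(1)$ and admissibility with $a=2H$. The whole path is $C$-admissible, so Lemma 3(c) excludes $\|w\|=r$ for large $\rho$. We conclude that $t_*=\infty$. Lemma 4 with $\|\Delta\|_{\rm F}\le4L$ proves the PT bound.

For $t\ge t_2$, (19) and Lemma 6(c) give $\mathbb E\|Nx\|^2\le C\rho^6m_1^2\le H/4$. The triangle inequality in $L^2$ and Lemma 2(a) then imply

$$H/4\le2\mathcal L_{\rm ft}(w,\Delta)\le3G. \tag{23}$$

The interval $[t_2,1/\lambda]$ has length at least $1/(2\lambda)$. By Lemma 3(d), it contains a time with $H\le20Bq_0e^{-\Lambda}$. At that time, Lemma 2(e) and (23) give

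$$\mathcal L_\lambda(w,\Delta)\le CBq_0e^{-\Lambda}+\lambda r^2/2\le4B^2q_0e^{-\Lambda}.$$

The objective is nonincreasing along (6), which proves the FT bound for every $t\ge1/\lambda$. At these times, (23) also gives $H\le16B^2q_0e^{-\Lambda}$. Finally, by (19) and Lemma 6(c),

$$\|\Delta-M\|_{\rm F}^2\le C\rho^4e^{-c\varepsilon^2\rho^2}H\le e^{-\Lambda}\le\|M\|_{\rm F}^2\,e^{-\Lambda}.\qquad\square$$
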